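# Layer Normalization without Weights: Universal Approximation at the Exact Minimum Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks whose only operation is to add a constant vector and apply layer normalization (LN). They have no weight matrices, no activation functions and no parallel groups. We prove that, once the width exceeds the input and output dimensions by two, they approximate exactly the same functions as networks of the same width that alternate LN with arbitrary linear layers. Weights can also be removed efficiently. A ReLU network of width $N$ and depth $L$ is approximated to any accuracy by $O(NL)$ such layers of width $N+3$, and this parameter count is optimal up to a constant. We then determine the minimum width for uniform approximation of continuous functions of $d$ variables, with or without weights. It is $d+3$ for every $d\ne2$, and it is $4$ for $d=2$. The results extend to RMSNorm and to position-wise feed-forward networks.

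## 1. Introduction

A universal approximation theorem usually divides the work between two components. Weight matrices carry the information about the target, and an activation function supplies the nonlinearity. Layer Normalization (LN) (Ba et al., 2016) was designed for neither role, but it can play the second. Ni et al. (2024) showed that LN-Nets, which alternate linear layers with LN, can classify any finite sample. Ni et al. (2025) showed that a single LN is not a universal approximator, whereas sufficiently many LNs in parallel (PLN) are. In both works the target is stored in weight matrices. This leaves open how much normalization can do by itself, and how few neurons it needs.

We answer both questions. Consider the layer

$$\mathbf h\mapsto \mathrm{LN}(\mathbf h+\mathbf b),$$

which is what remains of a Transformer's "Add & Norm" step when all weight matrices are zero. We prove that stacks of these layers approximate every LN-Net of the same width, provided that the width exceeds the input and output dimensions by two (Theorem 4.1). Below that width no LN-Net is universal. These stacks also approximate every ReLU network with three extra neurons per layer, at a depth independent of the accuracy and with the same order of parameters (Theorem 4.2). Ni et al. (2025) obtained an emulation of ReLU networks using both parallel groups and dense matrices. Neither is necessary.

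We then find the minimum width for uniform approximation of real functions on $[0,1]^d$ (Theorem 5.1):

$$w_{\min}(d,1)=\begin{cases}d+3,& d\neq 2,\\ 4,& d=2.\end{cases}$$

The exception has a geometric cause. At width $d+2$ the hidden states lie on a $d$-dimensional sphere, and a generic layer either deforms this sphere or folds it in half. Every bounded component of a superlevel set of the network therefore has a mirror symmetry. In the plane this costs nothing, because every system of disjoint closed curves can be drawn symmetrically. In every other dimension we construct a function that stays away from all functions with such a symmetry. For vector-valued targets we determine the minimum width to within one neuron in terms of that of leaky-ReLU networks (Theorem 5.2).

## 2. Related Work

The closest works are Ni et al. (2024; 2025), whose function classes and reduction of LN to RMSNorm we use. The classification algorithm of the former merges points by folding, and Winsor (2022) observed informally that LN with linear maps can stretch and fold its input. Ni et al. (2026) linearize LN by appending a large constant coordinate. Lemma 4.1(iii) below is a form of this idea. Kratsios et al. (2026) prove universality for general non-affine layers, including LN, under a parallelization condition. The preprint arXiv:2612.39034 proves universality for flow models that combine stabilized LN with affine controls. All of these results use trainable matrices.

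A second line of work freezes the weights and trains only biases or normalization parameters (Giannou et al., 2023; Burkholz, 2024; Williams et al., 2025). Those networks retain random matrices and element-wise activations. Ours have neither.

For element-wise activations, the minimum width has been studied extensively (Hanin & Sellke, 2017; Johnson, 2019; Park et al., 2021; Cai, 2023; Hwang, 2023). For ReLU and scalar targets it equals $d+1$ in the uniform norm. The lower bound rests on the fact that narrower networks have no bounded level components. This argument fails for LN-Nets of width $d+2$, which do have such components. We keep the idea of following level sets through the layers and replace unboundedness by symmetry. For upper bounds we use the known approximation of flows by narrow networks (Li et al., 2023; Duan et al., 2022). We know of no earlier determination of the uniform minimum width for LN-Nets.

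## 3. Preliminary and Notations

Throughout, $\Omega=[0,1]^d$ and networks map $\Omega$ to $\mathbb R^m$. An overline denotes closure in the uniform norm on $\Omega$. A class is *universal* if it is dense in $C(\Omega;\mathbb R^m)$. We write $\nu(u)=u/\|u\|$ for $u\ne0$, and $P_q=I-qq^\top$ for a unit vector $q$.

**Layer Normalization.** Let $H\subset\mathbb R^w$ be the subspace of vectors with zero mean, and let $\Pi$ be the orthogonal projection onto $H$. Then $\dim H=w-1$ and

$$\mathrm{LN}(\mathbf h)=\sqrt w\,\nu(\Pi\mathbf h).\tag{1}$$

*Remark* 3.1. Eqn. 1 is undefined at zero variance. We require of every network that no LN receives an input of zero variance at any point of $\Omega$. Networks are then continuous and depend continuously on their parameters.

**LN-Nets.** Following Ni et al. (2025), $\mathcal F(\phi;L,N)$ denotes the networks that alternate affine maps with $L$ layers of the operator $\phi$, each of width at most $N$. A star in place of $L$ means that the depth is arbitrary. After embedding narrower layers in $H$, Eqn. 1 shows that $\mathcal F(\mathrm{LN};L,w)$ consists of the maps

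$$z_1=\nu(A_1x+b_1),\qquad z_j=\nu(A_jz_{j-1}+b_j)\quad(2\le j\le L),\qquad f=Cz_L+c.\tag{2}$$

Here $A_1:\mathbb R^d\to H$, $A_j:H\to H$ and $C:H\to\mathbb R^m$ are linear, and $b_j\in H$.

**Definition 3.1** (Bias-only LN-Nets). The class $\mathcal B(K,w)$ consists of the maps

$$\mathbf h_0=(x,0,\dots,0)\in\mathbb R^w,\qquad \mathbf h_k=\mathrm{LN}(\mathbf h_{k-1}+\mathbf b_k)\quad(1\le k\le K),\qquad f=\gamma E\mathbf h_K+\beta,$$

where $E$ extracts the first $m$ coordinates. The parameters are the vectors $\mathbf b_k\in\mathbb R^w$ and $\beta\in\mathbb R^m$, and one scalar $\gamma>0$.

**Minimum Width.** We write $w_{\min}(d,m)$ for the least $w$ such that $\mathcal F(\mathrm{LN};*,w)$ is universal.

## 4. Approximations without Weight Matrices

In this section $w\ge\max\{d,m\}+2$ and $n=w-2$. Let $e_0=(0,\dots,0,1,-1)/\sqrt2$, and let $V=H\cap e_0^\perp$, which has dimension $n$. The centered input $\tilde x=\Pi\mathbf h_0$ lies in $V$ and is an injective linear function of $x$. Since $E$ maps $V$ onto $\mathbb R^m$, we can fix a linear map $J:\mathbb R^m\to V$ with $EJ=I$.

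### 4.1. The Representation Capacity of Biases

We track the hidden states that biases can produce, up to scale and shift. Define

$$\mathcal A_K=\overline{\{\gamma\,\Pi\mathbf h_K+c:\ \gamma>0,\ c\in H\}}\subset C(\Omega;H),\qquad \mathcal A=\overline{\textstyle\bigcup_{K\ge1}\mathcal A_K},$$

where $\mathbf h_K$ ranges over the hidden states in Definition 3.1. Then $\tilde x\in\mathcal A_0$, and $E\mathcal A_K\subset\overline{\mathcal B(K,w)}$ for $K\geq1$. A layer with zero bias changes nothing after an LN, so $\mathcal A_K\subset\mathcal A_{K+1}$ for $K\ge1$.

**Lemma 4.1.** *Let $u\in\mathcal A_K$.*

*(i) $\gamma u+c\in\mathcal A_K$ for all $\gamma>0$ and $c\in H$.*

*(ii) If $u$ has no zero, then $\nu(u)\in\mathcal A_{K+1}$.*

*(iii) $P_qu\in\mathcal A_{K+1}$ for every unit vector $q\in H$.*

*In particular, $\mathcal A$ is closed under these operations and contains $\tilde x=P_{e_0}\tilde x$.*

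Biases can imitate a matrix in two ways. The first uses small biases. Two opposite biases cancel to first order and leave a rank-one matrix at second order: for $\|z\|=1$,

$$\nu\big(\nu(z+b)-b\big)=\nu\big((I-bb^\top)z\big)+O(\|b\|^3).\tag{3}$$

**Lemma 4.2.** *If $u\in\mathcal A$ has no zero and $A:H\to H$ is linear with $\det A>0$, then $\nu(Au)\in\mathcal A$.*

The second way uses large biases, through Lemma 4.1(iii). It gives up one dimension, but its depth does not depend on the accuracy. That products of orthogonal projections yield very general singular matrices is classical (Kuo & Wu, 1989). We need a count linear in the dimension.

**Lemma 4.3.** *Let $u\in\mathcal A_K$ take values in $V$, and let $B:V\to V$ be linear. Then $Bu\in\mathcal A_{K+10n+3}$. If $B$ multiplies one vector by $\lambda\in(0,1]$ and fixes its orthogonal complement, then $Bu\in\mathcal A_{K+2}$. Also, $Bu\in\mathcal A$ for every $V$-valued $u\in\mathcal A$.*

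The three lemmas are proved in Appendix A.1.

### 4.2. Bias-Only LN-Nets Match All LN-Nets

**Theorem 4.1** (Weight matrices are redundant). *For every $w\ge\max\{d,m\}+2$,*

$$\overline{\mathcal B(*,w)}=\overline{\mathcal F(\mathrm{LN};*,w)}.$$

*Proof Sketch.* We first arrange that every $A_j$ has positive determinant. A layer then has the form $\nu(A_j(z+A_j^{-1}b_j))$, which Lemma 4.2 provides. The output matrix has a kernel, so Lemmas 4.1 and 4.3 provide it. Appendix A.2 contains the full proof.

### 4.3. Approximation of ReLU Networks

**Theorem 4.2** (Removing weights at the optimal parameter count). *For $N\ge\max\{d,m\}$ and $L\geq 1$,*

$$\mathcal F(\mathrm{ReLU};L,N)\subset\overline{\mathcal B\big(13(N+1)(L+1),\,N+3\big)}.$$

*Conversely, let $m=1$, $N\ge8$ and $L\ge2$. If $\mathcal F(\mathrm{ReLU};L,N)\subset\overline{\mathcal B(K,w)}$, then $wK+2\ge cN^2L$ for an absolute constant $c>0$.*

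*Proof Sketch.* If one coordinate dominates the norm, then normalizing and adding the corresponding unit vector applies ReLU to that coordinate, up to scaling. We place the pre-activations on widely separated scales and treat them in decreasing order, at three layers each. The converse is a dimension count. Appendix A.3 contains the full proof.

Approximation rates for ReLU networks now transfer directly. Siegel (2023) proved that ReLU networks of width $25d+31$ and depth $L$ approximate the unit ball of $\mathcal W^{s,\infty}(\Omega)$ with uniform error $O(L^{-2s/d})$.

**Corollary 4.1.** *Let $s\in\mathbb N$ and $\|\hat f\|_{\mathcal W^{s,\infty}}\le1$. For every $K\geq 1$ there is $f\in\mathcal B(K,25d+34)$ with $\|f-\hat f\|_{L^\infty(\Omega)}\le C_{d,s}K^{-2s/d}$.*

These networks have $O(K)$ parameters. For shallow PLN-Nets with $O(K)$ parameters, Ni et al. (2025) obtain the rate $K^{-s/d}$.

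### 4.4. Extensions

**RMSNorm.** All arguments in this paper apply with $H=\mathbb R^w$ and with $e_0$ the last basis vector. Every width then decreases by one.

**Position-wise FFNs.** A bias-only stack applies the same map to each token. Theorem 4.2 therefore covers position-wise ReLU feed-forward networks, uniformly in the sequence length.

**Stabilized LN.** Suppose that LN divides by $\sqrt{\sigma^2+\delta}$, with $0<\delta<1$ fixed. A layer with zero bias preserves the direction of a centered vector and sends its variance $s$ to $s/(s+\delta)$. The iterates of this map converge to $1-\delta$, uniformly on compact subsets of $(0,\infty)$. A long run of such layers thus approximates a constant multiple of exact LN, and $\mathcal A$ remains closed under the operations of Lemma 4.1. Our upper bounds on width hold for this variant, at a depth that depends on the accuracy.

**Summary** At equal width, biases alone reach everything that LN-Nets reach. With three extra neurons they match ReLU networks at the same order of parameters.

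## 5. The Minimum Width

We begin with a simple lower bound, proved in Appendix B.1.

**Lemma 5.1.** $w_{\min}(d,m)\ge\max\{d,m\}+2$.

Together with Theorem 4.1, this shows that $w_{\min}(d,m)$ is also the minimum width of bias-only LN-Nets, for all $d$ and $m$.

### 5.1. Creases

A *crease* is a map $u\mapsto u+v|\ell(u)|$ of $\mathbb R^n$, where $v\in\mathbb R^n$ and $\ell$ is a real affine function. We call it *mild* if $|v\cdot\nabla\ell|<1$. Let $\mathcal C_n$ be the set of locally uniform limits of compositions of affine maps and creases. This set is closed under composition.

**Lemma 5.2.** *Let $n\ge\max\{d,m\}$ and $G\in\mathcal C_n$. For all affine maps $\varphi_1:\mathbb R^d\to\mathbb R^n$ and $\varphi_2:\mathbb R^n\to\mathbb R^m$, we have $\varphi_2\circ G\circ\varphi_1\in\overline{\mathcal B(*,n+2)}$.*

The next lemma is a version of the flow approximation results of Li et al. (2023) and Duan et al. (2022).

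**Lemma 5.3.** *Every smooth embedding $\mathbb R^n\to\mathbb R^n$ is a locally uniform limit of compositions of affine maps and mild creases.*

Both lemmas are proved in Appendix B.2.

### 5.2. Scalar-Valued Functions

With $n=d+1$, creases can accumulate a shallow network in the spare coordinate. In the plane, the spare coordinate is unnecessary.

**Lemma 5.4.** *The first coordinates of the maps in $\mathcal C_2$ are dense in $C([0,1]^2)$.*

The proof, in Appendix B.3, repeatedly draws the level curves of the target symmetrically and folds the plane along the axis of symmetry. Each fold frees a half-plane, in which two level curves can be merged. On the tree of regions between the curves, this is the folding operation of Stallings (1983).

For the lower bound, call a network of width $d+2$ in Eqn. 2 *generic* if the map $(x,t)\mapsto A_1x+tb_1$ is invertible and, for $j\ge2$, $A_j$ is invertible with $\|A_j^{-1}b_j\|\ne1$. A generic network is defined and continuous on all of $\mathbb R^d$.

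**Lemma 5.5** (Mirror symmetry). *Let $f$ be a generic scalar LN-Net of width $d+2$, and let $W$ be a bounded component of $\{f>t\}$. Then $W$ can be identified, by a homeomorphism, with an open subset of the sphere $S^d$ such that the reflection $r$ in the equator satisfies $r(W)=W$ and $f\circ r=f$ on $W$.*

The proof is in Appendix B.4.

**Theorem 5.1** (Exact minimum width). *For LN-Nets and for bias-only LN-Nets,*

$$w_{\min}(2,1)=4,\qquad w_{\min}(d,1)=d+3\quad\text{for } d\ne2.$$

*Moreover, for each $d\ne2$ there is a continuous $\hat f$ such that $\|f-\hat f\|_{L^\infty(\Omega)}\ge1$ for every LN-Net $f$ of width at most $d+2$ and any depth.*

*Proof Sketch.* The upper bounds follow from Lemmas 5.2 and 5.4. For $d\ge3$, the hard target has a plateau along a torus $T^{d-1}\subset\mathbb R^d$, with ridges of distinct heights along $d$ circles. The ridges force the reflection, and the folds onto its two sides, to act on the first homology of the torus by scalars. The second homology then forces one of the folds to have degree one. This is impossible, because a torus folded to one side of the mirror cannot separate its inside from its outside. For $d=2$ the torus is a circle and has no second homology. Appendix B.5 contains the full proof.

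### 5.3. Vector-Valued Functions

Let $N_{\min}(d,m)$ be the minimum width for uniform approximation by leaky-ReLU networks, where each layer may have its own positive slope.

**Theorem 5.2.** *For all $d$ and $m$,*

$$N_{\min}(d,m)+1\le w_{\min}(d,m)\le N_{\min}(d,m)+2.$$

The proof is in Appendix B.6.

*Remark* 5.1. Both alternatives occur. Indeed $N_{\min}(d,1)=d+1$, by Johnson (2019) and the construction in Appendix B.5, which uses only mild creases. So the lower bound is attained for $d=2$ and the upper bound for all other $d$. Also, Hwang (2023) proved that $N_{\min}(d,m)\le\max\{2d+1,m\}$. With Lemma 5.1 this gives $w_{\min}(d,m)=m+2$ whenever $m\ge2d+1$.

**Summary** LN needs one or two more neurons than leaky ReLU. For scalar targets it needs two, except in the plane.

## 6. Conclusion

**Conclusions.** Standard LN with biases is a universal approximator. Weight matrices do not lower its minimum width, and it matches ReLU networks at the same order of parameters. For scalar targets the minimum width is $d+3$, with the single exception $d=2$.

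**Limitations and Future Work.** Our theorems concern approximation and say nothing about training. The depth bound in Theorem 4.2 requires biases whose size and precision grow with the accuracy. The lower bounds on width concern exact LN under Remark 3.1. They do not cover stabilized LN, which retains the radial coordinate, or discontinuous networks that exploit a convention at zero variance. For general vector-valued targets, we have not decided between the two alternatives in Theorem 5.2.

## A. Mathematical Proofs in Section 4

We use the theorem of Ballantine (1968): every real square matrix of positive determinant is a product of five symmetric positive definite matrices.

### A.1. Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* Part (i) is immediate.

For (ii), let $u_k=\gamma_k\Pi\mathbf h^{(k)}+c_k$ converge to $u$, where each $\mathbf h^{(k)}$ is a hidden state of depth $K$. For large $k$, $u_k$ has no zero on the compact set $\Omega$. Hence

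$$w^{-1/2}\,\mathrm{LN}\big(\mathbf h^{(k)}+c_k/\gamma_k\big)=\nu(u_k)\longrightarrow\nu(u).$$

For (iii), the derivative of $\nu$ at $q$ is $P_q$. So $M\big(\nu(q+u/M)-q\big)\to P_qu$ uniformly as $M\to\infty$, and (i) and (ii) apply. $\square$

*Proof of Lemma 4.2.* Let $\|z\|=1$ and let $b$ be small. Then $\|z+b\|=1+b\cdot z+O(\|b\|^2)$, and $\nu(z+b)-b$ is a positive multiple of

$$z+b-\|z+b\|\,b=z-(b\cdot z)\,b+O(\|b\|^3).$$

This proves Eqn. 3.

Fix $a\in H$ and put $b=a/\sqrt k$. On the unit sphere, define

$$S_k(z)=\nu\big(\nu(z+b)-b\big),\qquad R_k(z)=\nu\big(e^{-aa^\top/k}z\big).$$

Eqn. 3 gives $\|S_k-R_k\|_\infty=O(k^{-3/2})$, and $R_k$ has Lipschitz constant $1+O(1/k)$. The $k$-fold iterates of $S_k$ and $R_k$ therefore differ by $O(k^{-1/2})$. The $k$-fold iterate of $R_k$ is $z\mapsto\nu(e^{-aa^\top}z)$. Applying Lemma 4.1 to $z=\nu(u)$, we obtain $\nu(e^{-aa^\top}u)\in\mathcal A$.

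The set of matrices for which the lemma holds is closed under products and positive multiples. By the spectral theorem, it contains every positive definite matrix. Ballantine's theorem gives the rest. $\square$

*Proof of Lemma 4.3.* Let $a\in V$ be a unit vector and $q=\sqrt\lambda\,e_0+\sqrt{1-\lambda}\,a$. For $u\in V$,

$$P_{e_0}P_q\,u=u-(1-\lambda)(a\cdot u)\,a.$$

With Lemma 4.1(iii), this proves the second claim. A positive definite map on $V$ is a positive multiple of a product of at most $n$ such maps, so it costs at most $2n$ layers. By Ballantine's theorem, any $B$ with $\det B>0$ costs at most $10n$ layers.

To change the sign of the determinant, put

$$q_j=\cos\tfrac{j\pi}{3}\,e_0+\sin\tfrac{j\pi}{3}\,a,\qquad a_j=-\sin\tfrac{j\pi}{3}\,e_0+\cos\tfrac{j\pi}{3}\,a.$$

Then $P_{q_j}a_{j-1}=a_j/2$, with $a_0=a$ and $a_3=-a$. So $P_{q_3}P_{q_2}P_{q_1}$ sends $a$ to $-a/8$ and fixes $V\cap a^\perp$. Three further layers therefore cover $\det B<0$. Singular $B$ follow because $\mathcal A_{K+10n+3}$ is closed.

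For the last claim, apply $P_{e_0}$ and then $B$ to approximants of $u$ of finite depth. $\square$

### A.2. Proof of Theorem 4.1

Every bias-only LN-Net is an LN-Net. Conversely, take $f$ as in Eqn. 2. Since $x\mapsto\tilde x$ is injective, we may put $z_0=\tilde x$ and regard $A_1$ as a map $H\to H$.

After an arbitrarily small perturbation, every $A_j$ is invertible. Fix a reflection $R$ of $H$. For $j=1,\dots,L$ in turn, if $\det A_j<0$, replace $(A_j,b_j,A_{j+1})$ by $(RA_j,Rb_j,A_{j+1}R)$, where $A_{L+1}$ means $C$. This leaves $f$ unchanged and makes all determinants positive. Lemmas 4.1 and 4.2 give, by induction,

$$z_j=\nu\big(A_j(z_{j-1}+A_j^{-1}b_j)\big)\in\mathcal A.$$

Since $m\le n$, a small perturbation of $C$ ensures $C(V)=\mathbb R^m$. Then $\ker C$ contains a unit vector $q$ with $q\cdot e_0\ne0$. The map $P_{e_0}P_q:H\to V$ has kernel $\mathbb Rq$, so $C=C'P_{e_0}P_q$ for some linear $C':V\to\mathbb R^m$. By Lemmas 4.1 and 4.3,

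$$Jf=JC'P_{e_0}P_qz_L+Jc\in\mathcal A.$$

Hence $f=EJf\in\overline{\mathcal B(*,w)}$. $\square$

### A.3. Proof of Theorem 4.2

Here $n=N+1>m$. Choose an orthonormal basis $e_*,e_1,\dots,e_N$ of $V$ with $e_*\perp J(\mathbb R^m)$, and identify the span of $e_1,\dots,e_N$ with $\mathbb R^N$. Say that $u$ *encodes* $y:\Omega\to\mathbb R^N$ if $u=\rho\,(e_*+y)$ for a positive continuous function $\rho$.

**Step 1: affine maps.** By Lemmas 4.1 and 4.3, $10n+3$ layers suffice to encode any affine function of $x$. The same number turns an encoding of $y$ into an encoding of $By+c$, since $(t,y)\mapsto(t,By+tc)$ is linear on $V$.

**Step 2: one ReLU layer.** Let $y$ be the vector of pre-activations, and let $M\geq1$ be large. In Step 1 we encode

$$y'=(M^Ny_1,\ M^{N-1}y_2,\ \dots,\ My_N)$$

in place of $y$. For $i=1,\dots,N$ in turn, we update the encoded vector $y'$ as follows.

First replace $u$ by $\nu(u)+e_i$. This costs one layer and encodes $y'+e_i\sqrt{1+\|y'\|^2}$. Then multiply the $i$-th coordinate by $1/(2M^{N+1-i})$, which costs two layers.

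At the start of step $i$, the coordinates before the $i$-th are $O(1)$, and those after it are $O(M^{N-i})$. Hence

$$\sqrt{1+\|y'\|^2}=M^{N+1-i}|y_i|+O(M^{N-i}).$$

The new $i$-th coordinate is therefore $\mathrm{ReLU}(y_i)+O(1/M)$, uniformly on $\Omega$. Steps 1 and 2 together cost $10n+3+3N=13(N+1)$ layers for each hidden layer of the target $\hat f$.

**Step 3: the output.** Let $f_M$ be the output affine map of $\hat f$ applied to the last encoded vector. Then $f_M\to\hat f$ uniformly as $M\to\infty$. One more linear map and one normalization produce $\nu(e_*+\delta Jf_M)$. Since $e_*\perp Jf_M$,

$$\delta^{-1}\big(\nu(e_*+\delta Jf_M)-e_*\big)\longrightarrow Jf_M\qquad(\delta\to0).$$

The total depth is $13(N+1)L+10N+14\le13(N+1)(L+1)$, independently of $M$ and $\delta$. Since each $\mathcal A_K$ is closed, the inclusion follows.

**Step 4: optimality.** Daubechies et al. (2022, Theorem 3.1) show that, for $N\ge8$ and $L\ge2$, the class $\mathcal F(\mathrm{ReLU};L,N)$ contains every continuous piecewise linear function on $[0,1]$ with at most $cN^2L$ breakpoints. It can therefore take arbitrary values at some $p\ge cN^2L$ fixed points of $\Omega$.

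The values of $\mathcal B(K,w)$ at these points form the image of a semialgebraic map of $wK+2$ parameters. The closure of this image has dimension at most $wK+2$. It equals $\mathbb R^p$, so $wK+2\ge p$. $\square$

## B. Proofs of Section 5

### B.1. Proof of Lemma 5.1

Suppose that $\dim H\le d$, and let $x\in\Omega$. If $A_1$ has a kernel, then $z_1$ is constant on a line through $x$. Otherwise $A_1$ is bijective, and $z_1$ is constant on the ray $x+tA_1^{-1}(A_1x+b_1)$, $t\ge0$. In both cases the value $f(x)$ is also attained on $\partial\Omega$. So a nonzero function that vanishes on $\partial\Omega$ cannot be approximated.

Suppose that $\dim H\le m$. Then $f(\Omega)$ lies in an ellipsoid or a hyperplane, hence in the zero set of a nonzero polynomial of degree at most two. Normalizing the coefficients and passing to a subsequence shows that uniform limits share this property. A continuous map whose image has nonempty interior does not have it. $\square$

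### B.2. Proofs of Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* Identify $V$ with $\mathbb R^n$. The $V$-valued members of $\mathcal A$ include $\tilde x$ and are closed under affine maps and uniform limits. It remains to treat a crease.

Let $y\in\mathcal A$ be $V$-valued, and put $z=e_0+y$. Write $\ell(y)=a\cdot z$ with $a\in H$, and let $A=(aa^\top+\delta^2I)^{1/2}$. Put

$$y_\delta=y+v\|Az\|=y+v\sqrt{\ell(y)^2+\delta^2\|z\|^2}.$$

By Lemmas 4.1 and 4.2, $\mathcal A$ contains

$$\nu(Az)+Av=\frac{A(e_0+y_\delta)}{\|Az\|},$$

which has no zero. Let $D_\eta$ fix $e_0$ and multiply $V$ by $\eta>0$. Lemma 4.2 with the matrix $D_\eta A^{-1}$ gives $\nu(e_0+\eta y_\delta)\in\mathcal A$. Subtracting $e_0$, dividing by $\eta$ and letting $\eta\to0$ gives $y_\delta\in\mathcal A$. Finally, $y_\delta\to y+v|\ell(y)|$ as $\delta\to0$. $\square$

*Proof of Lemma 5.3.* After composing with an invertible affine map, we may assume that the embedding $\Phi$ satisfies $\Phi(0)=0$ and $D\Phi(0)=I$. Then $\Phi_t(u)=\Phi(tu)/t$ is a smooth family of embeddings from the identity to $\Phi$. Fix a compact set, and cut off the velocity field of this family outside a neighborhood of the trajectories that start there. On that set, $\Phi$ is the time-one map of a smooth, compactly supported, time-dependent vector field.

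By Grönwall's inequality, we may freeze time on short intervals. On each interval we may also replace the field by a sum $Y=\sum_iv_i|\ell_i|$ that is uniformly close to it on a large ball. Such sums are dense by Leshno et al. (1993).

For small $h$, the creases $u\mapsto u+hv_i|\ell_i(u)|$ are mild. On bounded sets their composition is $u+hY(u)+O(h^2)$. Since $Y$ is Lipschitz, the iterates of this composition converge to the flow of $Y$, as in Euler's method. $\square$

### B.3. Proof of Lemma 5.4

By Lemma 5.3, $\mathcal C_2$ contains all diffeomorphisms of the plane. It also contains the fold $F(u)=(u_1,|u_2|)$, which is the limit of $(u_1,(u_2+k|u_2|)/k)$ as $k\to\infty$.

A *contour system* is a finite family of disjoint smooth simple closed curves in $\mathbb R^2$, with an integer label on each region of their complement. We require that the labels on the two sides of each curve differ by one, and that no label is smaller than that of the unbounded region. Call the system *realizable* if the first coordinate $g$ of some map in $\mathcal C_2$ satisfies $|g-j|\le1$ on the closure of every region with label $j$. Realizability is invariant under diffeomorphisms of the plane.

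We prove by induction on the number of curves that every contour system is realizable.

**Step 1: a symmetric drawing.** Two finite families of disjoint smooth simple closed curves with the same nesting pattern are related by a diffeomorphism of the plane. This follows from the smooth Schoenflies theorem and the disc theorem (Palais, 1960), applied to the outermost curves and then inside each of them. We may therefore assume that all curves are round circles centered on the axis $u_2=0$. Every region is then symmetric about the axis, and its part in the open lower half-plane is connected.

**Step 2: merging two curves.** Suppose that some region $R$ has two boundary circles whose other sides carry the same label $j$. Join these circles by a smooth arc in $R\cap\{u_2<0\}$. Remove a thin strip along the arc from $R$, give the strip the label $j$, and smooth the corners. The two circles merge into one curve.

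The result is a contour system with one curve fewer. It agrees with the original system near the closed upper half-plane. By induction, some $g$ realizes it. Since the original system is symmetric, $g\circ F$ realizes the original system.

**Step 3: the remaining case.** Suppose that no such region exists. Then each region has at most one boundary curve across which the label rises, and at most one across which it falls. Start from the unbounded region, whose label $j_0$ is minimal. Moving inward, we find that the curves form a single nested chain, with the label rising at each curve.

We may thus take the curves to be $\|u\|^2=1,\dots,k$, where $k\ge0$. The system is then realized by

$$g(u)=j_0+\max\{k-\|u\|^2,0\},$$

provided that $g$ is a coordinate of a map in $\mathcal C_2$. To see this, apply $F$ and then $(u_1,u_2)\mapsto(u_1,u_2|u_2|+u_1^2)$. The latter map is a limit of the diffeomorphisms obtained by replacing $|u_2|$ with $\sqrt{u_2^2+\eta^2}$. The second coordinate is now $\|u\|^2$, and one crease together with affine maps gives $g$. This completes the induction.

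**Step 4: approximation.** Let $\hat f\in C([0,1]^2)$ and $\epsilon>0$. Choose a smooth $\psi$ on $\mathbb R^2$ that satisfies $|\psi-\hat f/\epsilon|<1/2$ on the square and equals its minimum value outside a compact set. By Sard's theorem, after adding a small constant, every element of $\mathbb Z+\frac12$ is a regular value of $\psi$.

The curves $\psi^{-1}(\mathbb Z+\frac12)$ form a contour system, with each region labeled by the integer nearest to $\psi$. If $g$ realizes it, then $|\epsilon g-\hat f|\le2\epsilon$ on the square. $\square$

### B.4. Proof of Lemma 5.5

Here $\dim H=d+1$, so the states $z_j$ lie on $S^d$. Write $f=f_j\circ z_j$, where $f_j:S^d\to\mathbb R$ is the remaining part of the network. By genericity, each $f_j$ is continuous.

We use the following observation. Let $T$ be a continuous map between $d$-manifolds, and let $g$ be a continuous real function on the target. Let $U$ be a relatively compact component of $\{g\circ T>t\}$ on which $T$ is injective. Then $T$ maps $U$ homeomorphically onto a component of $\{g>t\}$. Indeed, $T|_U$ is open by invariance of domain. Its image is closed in $\{g>t\}$, because $T(\overline U)$ is compact and $g\circ T=t$ on $\partial U$.

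The first layer is injective, so it maps $W$ homeomorphically onto a component $W_1$ of $\{f_1>t\}$. Suppose that $z_j$ maps $W$ homeomorphically onto a component $W_j$ of $\{f_j>t\}$, with $j<L$. The next layer has the form $T(z)=\nu(A(z-p))$, with $A$ invertible and $\|p\|\ne1$.

If $\|p\|<1$, then $T$ is a homeomorphism of $S^d$, and we pass to $W_{j+1}=T(W_j)$.

If $\|p\|>1$, two points have the same image exactly when they lie on one line through $p$. The fibers of $T$ are thus the orbits of

$$r(z)=p+(\|p\|^2-1)\frac{z-p}{\|z-p\|^2}.$$

This is the conformal reflection of $S^d$ in the subsphere $\{z\cdot p=1\}$. A Möbius transformation conjugates it to the reflection in the equator. Since $f_j\circ r=f_j$, the map $r$ permutes the components of $\{f_j>t\}$. If $r(W_j)=W_j$, the lemma follows. Otherwise $r(W_j)$ is disjoint from $W_j$, so $T$ is injective on $W_j$ and we pass to $W_{j+1}=T(W_j)$.

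If we reach $j=L$, then $f_L(z)=a\cdot z+c$. The set $\{f_L>t\}$ is connected, so it equals $W_L$. The reflection in any linear hyperplane containing $a$ preserves both $W_L$ and $f_L$. $\square$

### B.5. Proof of Theorem 5.1

**Upper bounds.** Sums $\sum_ic_i|\ell_i(x)|$ are dense in $C(\Omega)$ (Leshno et al., 1993). Starting from $(x,0)\in\mathbb R^{d+1}$, the creases $(x,y)\mapsto(x,y+c_i|\ell_i(x)|)$ compute any such sum. By Lemma 5.2, $\mathcal B(*,d+3)$ is universal. For $d=2$, Lemmas 5.2 and 5.4 show that $\mathcal B(*,4)$ is universal, and Lemma 5.1 shows that width $4$ is necessary.

It remains to construct $\hat f$ for $d\ne2$. Every LN-Net of width at most $d+2$ is a uniform limit of generic ones, so it suffices to consider generic networks. We first assume $d\ge3$.

**Step 1: the target.** Let $T=\mathbb R^{d-1}/\mathbb Z^{d-1}$. This torus embeds smoothly as a hypersurface in $\mathbb R^d$, by repeated rotation about an axis. Place it inside $(0,1)^d$, and identify a closed collar of it with $T\times[-1,d+2]$. The second coordinate $s$ increases toward the bounded side. Let $\pi$ be the projection of the collar onto $T$.

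Put $\Lambda=10d+20$. Define a continuous function $h$ on $\mathbb R^d$ as follows. It equals $0$ on the unbounded side of the collar and $\Lambda$ on the bounded side. On the collar it depends only on $s$, equals $10$ for $0\le s\le d+1$, and is affine on the two remaining intervals. We call $T\times[0,d+1]$ the *plateau*.

Let $c_1,\dots,c_{d-1}$ be the standard basis of $\mathbb Z^{d-1}=H_1(T)$, and let $c_d$ be their sum. For $1\le i\le d$, let $\Gamma_i$ be the circle $\tau\mapsto(\tau c_i,i)$ in the plateau. Let $N_i$ be its open $\eta$-neighborhood in the flat product metric. We take $\eta<1/2$ so small that each $N_i$ is a tubular neighborhood. Set

$$\hat f=\begin{cases}10+10i\,\big(1-\operatorname{dist}(\cdot,\Gamma_i)/\eta\big)&\text{on }N_i,\\ h&\text{elsewhere.}\end{cases}$$

The set $\{\hat f>16\}$ has $d+1$ components $Q_1,\dots,Q_{d+1}$. For $i\le d$ we have $\Gamma_i\subset Q_i\subset N_i$, and $Q_{d+1}=\{h>16\}$. The maximum of $\hat f$ on $Q_j$ is $10+10j$.

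Suppose that a generic network $f$ satisfies $|f-\hat f|<1$ on $\Omega$. Let $W$ be the component of $\{f>2\}$ that contains the connected set $\{\hat f\ge4\}$. Since $f<1$ on $\partial\Omega$, we have $W\subset\Omega$.

Lemma 5.5 provides a reflection $r$ of $W$ with $f\circ r=f$. Let $\phi_+$ fix the closed upper half of $W$ and equal $r$ on the lower half. Let $\phi_-=r\circ\phi_+$. Both are continuous maps of $W$ into itself that preserve $f$.

**Step 2: each ridge is preserved.** Let $U_i$ be the component of $\{f>15\}$ that contains $\Gamma_i$. Since $f<11$ on $\partial N_i$, we have $U_i\subset N_i$. Hence $f<11+10i$ on $U_i$, and also on $r(U_i)$.

The set $r(U_i)$ is a component of $W\cap\{f>15\}$. It contains a point where $f>9+10i$, and hence $\hat f>8+10i$. This point lies in some $Q_j$ with $j\ge i$, so $Q_j\subset r(U_i)$. But $f>9+10j$ somewhere on $Q_j$, which forces $j\le i$. Thus $j=i$ and $r(U_i)=U_i$. It follows that $\phi_\pm(U_i)\subset U_i$.

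**Step 3: the action on homology is scalar.** The open set $Y=W\cap\{9<f<10d+11\}$ contains the plateau and lies in the collar. It is mapped into itself by $r$ and $\phi_\pm$. Define $Z:T\to Y$ by $Z(\theta)=(\theta,0)$. For $\psi\in\{r,\phi_+,\phi_-\}$, put

$$\bar\psi=\pi\circ\psi\circ Z:T\to T.$$

The loop $\tau\mapsto Z(\tau c_i)$ is homotopic to $\Gamma_i$ in the plateau. By Step 2, $\psi(\Gamma_i)$ lies in $N_i$, which deformation retracts onto $\Gamma_i$. So $\bar\psi_*c_i$ is a multiple of $c_i$ for every $i\le d$.

A linear map that has all basis vectors and their sum as eigenvectors is scalar. Thus $\bar\psi$ acts on $H_1(T)$ by an integer $\lambda_\psi$. Since $T$ is a torus, it acts on $H_j(T)$ by $\lambda_\psi^j$. We write $\lambda_\pm$ for $\lambda_{\phi_\pm}$.

**Step 4: one fold has degree one.** View $Y$ as an open subset of $S^d$, and triangulate $S^d$ with the equator as a subcomplex. Every homology class of $Y$ is represented by a cycle in a sufficiently fine subdivision. Each simplex of this cycle lies in a closed hemisphere. There the maps $\phi_+$ and $\phi_-$ are the identity and $r$, in some order. Therefore

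$$(\phi_+)_*+(\phi_-)_*=\mathrm{id}+r_*\qquad\text{on }H_*(Y).$$

Since $d\ge3$, both $H_1(T)$ and $H_2(T)$ are nonzero and free. We obtain

$$\lambda_++\lambda_-=1+\lambda_r,\qquad \lambda_+^2+\lambda_-^2=1+\lambda_r^2.$$

These equations give $\lambda_+\lambda_-=\lambda_r$, so $(\lambda_+-1)(\lambda_--1)=0$. Exchanging the hemispheres if necessary, we may assume $\lambda_+=1$.

**Step 5: the contradiction.** On $Z(T)$ we have $9<f<11$. Hence $8<\hat f<12$ on the image of $\phi_+\circ Z$. This image therefore lies in $S=\{8<h<12\}$, which is the product of $T$ with an interval.

Because $\lambda_+=1$, the cycles $\phi_+\circ Z$ and $Z$ are homologous in $S$. They have the same winding number about each point of $\mathbb R^d\setminus S$. This number is $\pm1$ on $\{h\ge12\}$ and $0$ on $\{h\le8\}$. So every path between these two sets meets $\phi_+(Z(T))$, which lies in the closed upper half of $W$.

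Take a path in $W$ from a point with $\hat f=\Lambda$ to a point with $\hat f=4$. Its image under $\phi_-$ lies in the closed lower half of $W$, and its endpoints satisfy $\hat f>\Lambda-2$ and $\hat f<6$. Since $W$ is open, we can push this path slightly into the open lower half while keeping both inequalities. The resulting path joins $\{h\ge12\}$ to $\{h\le8\}$ and avoids the closed upper half. This is a contradiction.

**The case $d=1$.** Let $\hat f$ be piecewise linear. It vanishes at $0$ and $1$, rises from each end to a common plateau of height $10$, and has two separate tents on the plateau, with peaks at heights $20$ and $30$. Suppose that a generic $f$ satisfies $|f-\hat f|<1$. As in Steps 1 and 2, we obtain an interval $W$, a reflection $r$ of $W$, and two disjoint subintervals $U_1,U_2$ that $r$ preserves.

A continuous involution of an interval other than the identity is decreasing. It has exactly one fixed point, and every invariant subinterval contains that point. This contradicts $U_1\cap U_2=\emptyset$. $\square$

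### B.6. Proof of Theorem 5.2

Let $N=N_{\min}(d,m)$. We have $N\ge\max\{d,m\}$, since otherwise every network is constant along some direction or takes values in a hyperplane. A leaky ReLU on one coordinate is a crease followed by a linear map. By Lemma 5.2, $\overline{\mathcal B(*,N+2)}$ contains every leaky-ReLU network of width $N$. This proves the upper bound.

For the lower bound, take an LN-Net of width $w$ in the form of Eqn. 2. Replace $\nu$ by

$$\nu_\delta(u)=\frac{u}{\sqrt{\|u\|^2+\delta}}.$$

By Remark 3.1, the modified network converges uniformly to the original one as $\delta\to0$. The map $\nu_\delta$ is a smooth embedding of $H\cong\mathbb R^{w-1}$ into itself. By Lemma 5.3, it is a locally uniform limit of compositions of affine maps and mild creases.

After a small perturbation, each of these creases has $\kappa=v\cdot\nabla\ell\ne0$. Use $\ell$ and $w-2$ independent linear forms vanishing on $v$ as coordinates. The crease then sends $\ell$ to $\ell+\kappa|\ell|$ and fixes the other coordinates. On a compact set, this is one leaky-ReLU layer of slope $(1-\kappa)/(1+\kappa)>0$ between two affine maps, because the other coordinates can be shifted to be positive.

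Hence every LN-Net of width $w$ is a uniform limit of leaky-ReLU networks of width $w-1$. This gives $N_{\min}(d,m)\le w_{\min}(d,m)-1$. $\square$
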